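\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Confidence bands near the zeros of a density:\\ a threshold at smoothness four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a probability density on $\R^d$. Mokkadem and Pelletier (2006) build confidence bands for $f$ whose non-coverage probability decays like $\exp(-\gamma w_n)$, and they handle the zeros of $f$ by a truncation that works alike in every dimension. We study how far the width of such bands can be reduced when $f$ lies in a H\"older ball of known order $\beta$ and radius $L$. At a given density and a given point, the smallest possible order of the width is a local Hellinger modulus $\omega(f,x,w_n/n)$. We prove two results. (i) If $d=1$ or $\beta\le4$, and $\log n\le w_n\le n$, a single band, valid on the whole ball, has this width up to a constant, at all points of $\R^d$ and for all densities in the ball of radius $L/2$. (ii) If $d\ge2$ and $\beta>4$, there is a small $c>0$ with the following property. For $w_n\le n^c$ and any sequence of bands, the smaller ball contains a density $f$ such that, almost surely and for all large $n$, the band either misses $f$ or is somewhere wider than $n^c\,\omega(f,x,w_n/n)$. The same polynomial loss affects every estimator.
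\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\R^d$. A confidence band $B_n$ is a family of intervals $B_n(x)$, $x\in\R^d$, computed from $X_1,\dots,X_n$. We write $|B_n(x)|$ for the length of $B_n(x)$, and $f\in B_n$ when $f(x)\in B_n(x)$ for all $x$.

In the classical theory of Bickel and Rosenblatt (1973), $\Pp_f(f\notin B_n)$ tends to a fixed number and $f$ must stay away from zero. Mokkadem and Pelletier (2006) ask instead that $w_n^{-1}\log\Pp_f(f\notin B_n)\to-\gamma$, and call $\gamma$ the logarithmic asymptotic level and $w_n$ its speed. For twice differentiable densities they obtain bands on all of $\R^d$, by an argument in which the dimension plays no special role. The width is proportional to $\sqrt{\max(f_n(x),\epsilon_n)}$, where $f_n$ is a kernel estimator and the truncation level $\epsilon_n$ takes care of the zeros of $f$.

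Truncation gives the same width to all points of low density. The best conceivable improvement would be a band that is, at each point and for each density, as thin as its level permits. We show that the existence of such a band depends on both the dimension and the smoothness.

Let $\Sigma(L)$ be the set of densities whose H\"older seminorm of order $\beta$ is at most $L$ (see Section~\ref{s:ass}). Both $\beta$ and $L$ are known. Put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $t_n=w_n/n$, and
\[
\omega(f,x,t)=\sup\big\{|g(x)-f(x)|:\ g\in\Sigma(L),\ H^2(f,g)\le t\big\}.
\]
Since $\Sigma(L)$ and $H^2(f,\cdot)$ are convex,
\begin{equation}\label{conc}
\omega(f,x,\lambda t)\le\lambda\,\omega(f,x,t)\qquad(\lambda\ge1).
\end{equation}

\begin{defi}
A band $B_n$ is valid if $\Pp_f(f\notin B_n)\le e^{-\gamma w_n}$ for all $f\in\Sigma(L)$.
\end{defi}

Standard testing arguments show that $\omega(f,x,t_n)$ is the exact order of the smallest width of a valid band at $(f,x)$.

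\begin{prop}\label{p:bench}
Let $f\in\Sigma(L)$.
\begin{itemize}
\item[(i)] For every valid band and every $x$, the inequality $|B_n(x)|\ge\frac14\omega(f,x,\gamma t_n/2)$ holds with $\Pp_f$-probability at least $1-2e^{-\gamma w_n/4}$.
\item[(ii)] For every finite set $\cX$ there is a valid band, depending on $f$ and $\cX$, such that $|B_n(x)|\le2\omega(f,x,4\gamma t_n)$ for all $x\in\cX$ with $\Pp_f$-probability at least $1-2|\cX|e^{-2\gamma w_n}$.
\end{itemize}
\end{prop}

The band in (ii) is designed for one density. The question is whether one band can do as well for all of them.

\begin{defi}
A sequence of valid bands is everywhere optimal if, for each $f\in\Sigma(L/2)$, there is $C_f<\infty$ such that
\[
\Pp_f\big(|B_n(x)|\le C_f\,\omega(f,x,t_n)\ \ \forall x\in\R^d\big)\to1.
\]
\end{defi}

For speeds with $\log n\le w_n=n^{o(1)}$, we prove that \emph{everywhere optimal bands exist if and only if $d=1$ or $\beta\le4$}. The main work concerns $d\ge2$ and $\beta>2$, and rests on two observations.
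\begin{itemize}
\item If $\beta\le4$, a nonnegative H\"older function is comparable to a nonnegative quadratic polynomial, up to a term of the size of the Taylor remainder. As a result, the least favourable perturbation is a bump, possibly multiplied by an affine function. A finite-dimensional family of tests is then sufficient.
\item If $\beta>4$, the density may have a valley of profile $y_1^4$. When $d\ge2$, the floor of this valley can carry many holes, too small for the sample to locate. A density close to $f$ in Hellinger distance has to be small in these holes, and this determines its slope across the valley with great precision. The modulus $\omega$ benefits from this rigidity, but no statistical procedure can.
\end{itemize}

Donoho and Liu (1991) showed that the Hellinger modulus, maximized over $f$, gives the minimax rate for a linear functional on a convex class. Its version at a single function was used as a benchmark for confidence intervals by Cai, Low and Xia (2013), who attain it for monotone and for convex regression functions; see also Armstrong and Koles\'ar (2018). For exponentially small non-coverage, optimal intervals have been obtained by Ganguly and Sutter (2023) and, for a bounded mean, by Ming et al.\ (2026). Compton and Valiant (2025) give positive and negative results on the attainability of two-point rates in location models.

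The work closest to ours is that of Patschkowski and Rohde (2016). For $\beta\le2$, they obtain pointwise estimation rates that improve as $f(x)$ decreases, of the form (\ref{rate2}) below. For $\beta>2$, Ray and Schmidt-Hieber (2016, 2017) work in dimension one under a flatness condition, which forces the derivatives of $f$ to be small where $f$ is small. We put no condition on the zeros of $f$. Our lower bound is also of a different nature from the impossibility of adapting to unknown smoothness (Low (1997), Hoffmann and Nickl (2011), Bull (2012)). Here there is one known convex class, the benchmark already includes the cost of coverage over that class, and the obstruction applies to estimators as well as to bands.

Section~2 describes the band. Section~3 contains the main results, and Section~4 discusses two particular cases. The proofs are in Section~5, except for those of three lemmas, which are in the appendix.

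\section{Construction of the confidence band}

Let $k$ be the largest integer strictly smaller than $\beta$. We proceed in three steps.
\begin{itemize}
\item Let $\Phi$ be the class of functions
\[
\varphi(y)=\frac{P(y)}{|P(y)|+|Q(y)|}\,
\mathbf 1\big\{|y-z|\le r,\ |P(y)|>\tau|y-z|^k\big\},
\]
where $P,Q$ are polynomials of degree at most $k$, $z\in\R^d$ and $r,\tau>0$. Here $0/0=0$ and $|y-z|^0=1$. Let $\Phi_0$ be the countable subclass with rational parameters.
\item Let $S_n$ be the set of all $g\in\Sigma(L)$ such that
\begin{equation}\label{Sn}
\Big|\frac1n\sum_{i=1}^n\varphi(X_i)-\int\varphi g\Big|
\le A_*\Big[\Big(t_n\int\varphi^2g\Big)^{1/2}+t_n\Big]\qquad\forall\varphi\in\Phi_0,
\end{equation}
where $A_*=A_*(\beta,d,\gamma)$ is the constant of Lemma~\ref{l:dev}.
\item Let $\hat B_n(x)$ be the smallest closed interval containing $\{g(x):g\in S_n\}$. If $S_n$ is empty, put $\hat B_n(x)=\{0\}$.
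\end{itemize}
The construction uses neither a bandwidth nor a truncation level. The endpoints of $\hat B_n(x)$ are universally measurable by the projection theorem. Probabilities are completed, and are understood as outer probabilities where necessary.

\section{Assumptions and Main Results}

\subsection{Assumptions}\label{s:ass}

For $u\in C^k(\R^d)$ set
\[
[u]_\beta=\sup_{y\ne z}\frac{\|\nabla^ku(y)-\nabla^ku(z)\|}{|y-z|^{\beta-k}},
\]
with the Euclidean operator norm. The Taylor polynomial $T_zu$ of degree $k$ satisfies $|u(y)-T_zu(y)|\le[u]_\beta|y-z|^\beta$. The model is
\[
\Sigma(L)=\Big\{f\ge0:\ \int f=1,\ [f]_\beta\le L\Big\}.
\]
The positive numbers $\beta$, $L$, $\gamma$ are fixed. We assume that $n\ge2$ and $\log n\le w_n\le n$. Nothing is assumed about the tails or the zeros of $f$.

\subsection{Dimension one, or smoothness at most four}

\begin{theo}\label{t:up}
The band $\hat B_n$ is valid. If $d=1$ or $\beta\le4$, there is $C=C(\beta,d,\gamma)$ such that, for all $f\in\Sigma(L/2)$,
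\[
\Pp_f\Big(f\in\hat B_n\ \text{ and }\ |\hat B_n(x)|\le C\,\omega(f,x,t_n)\ \ \forall x\in\R^d\Big)\ge1-e^{-\gamma w_n}.
\]
\end{theo}

\subsection{Higher dimension and smoothness above four}

\begin{theo}\label{t:low}
Let $d\ge2$ and $\beta>4$. There exist $c=c(\beta,d)>0$ and deterministic sets $\cX_n$ of $O(\log^2n)$ points with the following property. For every sequence of estimators $\hat f_n$ there is a compactly supported $f\in\Sigma(L/2)$ such that, $\Pp_f$-almost surely, for all large $n$,
\[
\exists x\in\cX_n:\qquad|\hat f_n(x)-f(x)|>n^c\,\omega(f,x,n^{c-1}).
\]
\end{theo}

\begin{cor}\label{c:band}
Let $d\ge2$, $\beta>4$, and $w_n\le n^c$ for large $n$. For every sequence of bands $B_n$ there is $f\in\Sigma(L/2)$ such that, $\Pp_f$-almost surely, for all large $n$, either $f\notin B_n$ or $|B_n(x)|>n^c\omega(f,x,t_n)$ for some $x\in\cX_n$.
\end{cor}

\begin{cor}\label{c:iff}
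If $\log n\le w_n=n^{o(1)}$, an everywhere optimal sequence of bands exists if and only if $d=1$ or $\beta\le4$.
\end{cor}

\paragraph{Comments on Theorems \ref{t:up} and \ref{t:low}}
\begin{itemize}
\item[1)] In Corollary~\ref{c:band}, the density does not depend on $n$ and no uniform coverage is assumed. The corollary therefore applies to both non-uniform notions studied by Mokkadem and Pelletier (2006). A band with a positive logarithmic level at each density is too wide by a factor $n^c$ with probability tending to one. An asymptotic almost sure band is too wide almost surely for all large $n$.
\item[2)] The loss is relative to widths that can actually be achieved. By Proposition~\ref{p:bench}(ii), another valid band has width $O(\omega(f,x,t_n))$ on all of $\cX_n$, at the same density, with probability tending to one.
\item[3)] Theorem~\ref{t:up} concerns orders of magnitude, not sharp constants. Its bound on the width uses the margin between $L/2$ and $L$, whereas coverage holds on all of $\Sigma(L)$. We do not determine the best exponent in Theorem~\ref{t:low}, nor what happens for $d\ge2$ and $\beta>4$ at speeds faster than $n^c$.
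\end{itemize}

\section{Particular cases}

\subsection{Twice differentiable densities}

For $\beta\le2$ we check in Section~\ref{s:cor} that, with $C=C(\beta,d)$,
\begin{equation}\label{rate2}
\omega(f,x,t)\le C\Big[L^{\frac d{2\beta+d}}\big(tf(x)\big)^{\frac\beta{2\beta+d}}+L^{\frac d{\beta+d}}\,t^{\frac\beta{\beta+d}}\Big].
\end{equation}
Take $\beta=2$. At a zero of $f$, the band $\hat B_n$ then has width $O(t_n^{2/(d+2)})$.

The truncated band of Mokkadem and Pelletier has, in their notation, a width of order at least $r_n=\sqrt{\epsilon_n}/v_n$, and its speed corresponds to $t_n=h_n^{*d}/v_n^2$. Their conditions $h_n^*/\epsilon_n\to0$ and $v_nh_n^{*2}/\sqrt{\epsilon_n}\to0$ give $r_n^2\gg t_nh_n^{*(1-d)}$ and $r_n\gg h_n^{*2}$. Hence $r_n\gg t_n^{2/(d+3)}$ for every permitted choice of the parameters. So at the zeros of $f$ their width can be reduced by a power of $t_n$, and by Proposition~\ref{p:bench}(i) no valid band improves on the order of $\hat B_n$.

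Their band does not require $L$. Since the constant in Theorem~\ref{t:up} does not depend on $L$, one may run our construction with a radius $L_n\to\infty$. For each fixed density with bounded second derivatives, the non-coverage probability is then at most $e^{-\gamma w_n}$ for large $n$, and the bound on the width grows by an arbitrarily slow factor.

\subsection{Bivariate densities of smoothness five}

For $d=2$ and $\beta=5$, the density in Theorem~\ref{t:low} is a perturbation of a multiple of $y_1^4$ on a square, and the points of $\cX_n$ approach the line $y_1=0$. The conditions (\ref{scales}) of the proof hold with $\varepsilon=1/3000$, which gives $c=1/9000$. This exponent has not been optimized and is too small to matter numerically. Its role is to show that no constant and no power of $\log n$ can restore Theorem~\ref{t:up}.

\section{Proofs}

\subsection{Notation and preliminary lemmas}

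A dilation of the observations preserves $H$ and $\Phi$, and multiplies widths, errors and $\omega$ by the same factor. (The class $\Phi_0$ is only used as a countable subclass with dense parameters.) We may thus take $L=1$.

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\beta$, $d$, $\gamma$. Let $K_R=[-R,R]^d$. Fix a smooth $\chi:\R^d\to[0,1]$, even in each coordinate, supported in $K_1$ and equal to $1$ on $K_{1/2}$. For $f\ge0$ put
\[
\cE_f(u)=\int\frac{u^2}{f+|u|}.
\]
If $g=f+u\ge0$, then $\max(f,g)\le f+|u|\le2\max(f,g)$, and so
\begin{equation}\label{EH}
\tfrac14\cE_f(u)\le H^2(f,g)\le2\cE_f(u).
\end{equation}
The integrand of $\cE_f$ increases with $|u|$, and is at most multiplied by $4$ when $u$ is doubled. Hence $\cE_f(u+v)\le4\cE_f(u)+4\cE_f(v)$ and, if $f\le M$ on a set $K$,
\begin{equation}\label{cheb}
\vol\{y\in K:|u(y)|>\lambda\}\le\cE_f(u)\,\frac{M+\lambda}{\lambda^2}.
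\end{equation}

The following lemmas are proved in the appendix. Lemmas~\ref{l:rem} and~\ref{l:dev} are standard. Lemma~\ref{l:quad} is an elementary relative of the decomposition of nonnegative $C^{3,1}$ functions into squares by Fefferman and Phong (1978). It is the only place where the condition $\beta\le4$ is used.

\begin{lemma}\label{l:rem}
Let $\alpha>0$ and $\eta\in(0,1)$. Let $K\subset\R^m$ be a convex body of diameter $\rho$, and let $[u]_\alpha\le2$. If $|u|\le\lambda$ on a subset of $K$ of volume at least $\eta\vol K$, then $\sup_K|u|\le C(\lambda+\rho^\alpha)$, where $C=C(\alpha,\eta,m)$. If $K$ is a cube, the same bound holds for $\rho^j\sup_K\|\nabla^ju\|$, $j<\alpha$.
\end{lemma}

\begin{lemma}\label{l:quad}
Let $\beta\le4$, $f\ge0$ and $[f]_\beta\le1$. There are $a\ge0$, $z\in\R^d$ and a nonnegative quadratic form $Q$, equal to zero if $\beta\le2$, such that $q(y)=a+Q(y-z)$ satisfies
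\[
f(y)+|y|^\beta\asymp q(y)+|y|^\beta\qquad\forall y\in\R^d.
\]
\end{lemma}

\begin{lemma}\label{l:dev}
There is $A_*$ such that, for every density $g$, (\ref{Sn}) holds with $\Pp_g$-probability at least $1-e^{-\gamma w_n}$.
\end{lemma}

\subsection{Proof of Proposition \ref{p:bench}}

(i) Choose $g\in\Sigma(1)$ with $H^2(f,g)\le\gamma t_n/2$ and $|g(x)-f(x)|\ge\frac12\omega(f,x,\gamma t_n/2)$. Let $\bar g=(f+g)/2$. Then
\[
\int\frac{f^2}{\bar g}=1+\int\frac{(f-g)^2}{2(f+g)}\le1+H^2(f,g).
\]
By the Cauchy--Schwarz inequality, $\Pp_f(\bar g\notin B_n)^2\le e^{\gamma w_n/2}\,\Pp_{\bar g}(\bar g\notin B_n)\le e^{-\gamma w_n/2}$. So $B_n(x)$ contains both $f(x)$ and $\bar g(x)$ with the stated probability.

(ii) We use the following theorem (Le Cam (1986), Section 16.4). If $\mathcal G$ is a convex set of densities and $H^2(f,g)\ge s$ for all $g\in\mathcal G$, there is a test of $f$ against $\mathcal G$, based on $n$ observations, all of whose error probabilities are at most $e^{-ns/2}$.

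Write $\omega_x=\omega(f,x,4\gamma t_n)$. Apply the theorem with $s=4\gamma t_n$ to each of the $2|\cX|$ convex sets $\{g\in\Sigma(1):\pm(g(x)-f(x))>\omega_x\}$. If all tests accept $f$, put $B_n(x)=[f(x)-\omega_x,f(x)+\omega_x]$ for $x\in\cX$. In all other cases put $B_n(x)=\R$. A density $g$ can be missed only if it belongs to one of these sets and the corresponding test errs. Both claims follow. $\Box$

\subsection{Proof of Theorem \ref{t:up}}

Validity follows from Lemma~\ref{l:dev}. Write $t=t_n\le1$, let $f\in\Sigma(1/2)$, and work on the event $f\in S_n$. Take any $g\in S_n$ and put $\delta=g-f$, so that $[\delta]_\beta\le2$. It suffices to prove that $|\delta(x)|\lesssim\omega(f,x,t)$ for every $x$.

The tests do not bound $H(f,g)$, but only certain local parts of it. We first identify these parts. We then replace $\delta$ by another perturbation, of comparable size at $x$, whose whole Hellinger cost is of order $t$.

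\subsubsection{What the tests control}

For $z\in\R^d$ and $r>0$ let
\[
U(z,r)=\big\{y:\ |y-z|\le r,\ |\delta(y)|>6r^{\beta-k}|y-z|^k\big\}.
\]
We claim that
\begin{equation}\label{loc}
\int_{U(z,r)}\frac{\delta^2}{f+|\delta|}\lesssim t\qquad\text{for all }z,r.
\end{equation}
Since $f$ and $g$ both satisfy (\ref{Sn}),
\begin{equation}\label{test}
\Big|\int\varphi\delta\Big|\lesssim\Big(t\int\varphi^2(f+g)\Big)^{1/2}+t
\end{equation}
for $\varphi\in\Phi_0$. This extends to $\Phi$ by dominated convergence, because the set $\{P^2=\tau^2|y-z|^{2k}\}$ is null unless $\varphi=0$.

Take $P=T_z\delta$, $Q=T_zf$ and $\tau=4r^{\beta-k}$, and let $V$ be the set in the definition of $\varphi$. For $|y-z|\le r$ we have $|y-z|^\beta\le r^{\beta-k}|y-z|^k$. Hence $U(z,r)\subset V$, and on $V$
\[
|\delta-P|\le|P|/2,\qquad|f-Q|\le|P|/4.
\]
So on $V$ we have $\delta/P\in[\frac12,\frac32]$ and $f+g\le2(f+|\delta|)\asymp|P|+|Q|$. Let $J=\int_V\delta^2/(f+|\delta|)$, which is finite. Then $\int\varphi\delta\gtrsim J$ and $\int\varphi^2(f+g)\lesssim J$. Thus (\ref{test}) gives $J\lesssim\sqrt{tJ}+t$, which proves (\ref{loc}).

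\medskip
In the next two subsections we deduce from (\ref{loc}) that, for every $x$, there is a compactly supported $u$ with
\begin{equation}\label{goal}
[u]_\beta\lesssim1,\qquad f+u\ge0,\qquad\cE_f(u)\lesssim t,\qquad|u(x)|\gtrsim|\delta(x)|.
\end{equation}
Apart from (\ref{loc}), this deduction uses only $f\ge0$, $f+\delta\ge0$, $[f]_\beta\le1$ and $[\delta]_\beta\le2$. These hypotheses and (\ref{goal}) are invariant under rigid motions. They are also invariant when every function $v$ is replaced by $h^{-\beta}v(h\,\cdot)$ and $t$ by $h^{-\beta-d}t$. We may therefore take $x=0$ and choose the scale freely. We may also assume $\delta(0)\ne0$.

\subsubsection{Proof of (\ref{goal}) when $\beta\le4$}

Choose the scale so that $|\delta(0)|=(d+1)A$, where $A$ is a large constant. Let $q$ be given by Lemma~\ref{l:quad}. After a rotation,
\[
q(y)=a+\sum_{j=1}^dM_j(y_j-z_j)^2,\qquad M_1\ge\dots\ge M_d\ge0.
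\]
For every $R$ we have $f+R^\beta\asymp q+R^\beta$ on $K_R$.

\paragraph{A lower bound for $t$.}
There is a constant $A_0$ such that
\begin{equation}\label{cake}
p\in K_R\ \text{ and }\ |\delta(p)|\ge A_0R^\beta
\quad\Longrightarrow\quad
\int_{K_R}\frac{R^{2\beta}\,dy}{q(y)+q(p)+R^\beta}\lesssim t.
\end{equation}
To see this, let $W=\{y\in K_R:|\delta(y)|>6(\sqrt dR)^\beta\}$. This set is contained in $U(0,\sqrt dR)$, so (\ref{loc}) gives $\int_WR^{2\beta}/(q+R^\beta)\lesssim t$. For $\lambda>q(p)$, the set $G_\lambda=\{y\in K_R:q(y)\le\lambda\}$ is a convex body containing $p$. If $A_0$ is large, Lemma~\ref{l:rem} shows that $W$ occupies at least half of each $G_\lambda$. Now, on $K_R$,
\[
\frac1{\max(q(y),q(p))+R^\beta}=\int_{q(p)}^\infty\frac{\mathbf 1_{G_\lambda}(y)}{(\lambda+R^\beta)^2}\,d\lambda.
\]
So the integral of the left side over $K_R$ is at most twice its integral over $W$. This proves (\ref{cake}).

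\paragraph{A path towards the minimum of $q$.}
If $\beta\le2$, put $\nu=0$. Otherwise let $\nu\in\{0,\dots,d\}$ be the largest integer such that $|z_1|,\dots,|z_\nu|\le2$. Let $p^{(i)}=(z_1,\dots,z_i,0,\dots,0)\in K_2$ for $0\le i\le\nu$. Since $p^{(0)}=0$, one of the following two cases occurs.

\paragraph{First case: $|\delta(p^{(\nu)})|\ge A$.}
We have $q(p^{(\nu)})\lesssim q(y)$ for $y\in K_1$. This is clear when $q$ is constant. Otherwise, consider $j>\nu$. If $|z_j|>2$, then $M_jz_j^2\le4M_j(y_j-z_j)^2$. If $|z_j|\le2$, then
\[
M_jz_j^2\le4M_{\nu+1}\le4M_{\nu+1}(y_{\nu+1}-z_{\nu+1})^2.
\]
So each term of $q(p^{(\nu)})$ is at most $4q(y)$.

For $A\ge2^\beta A_0$, (\ref{cake}) with $R=2$ now gives $\int_{K_1}(f+1)^{-1}\lesssim t$. Hence $u=\chi$ satisfies (\ref{goal}).

\paragraph{Second case: $|\delta(p^{(i)})-\delta(p^{(i-1)})|\ge A$ for some $1\le i\le\nu$.}
Here $\beta>2$ and $z_i\ne0$. Define $R\ge2$ by $R^{\beta-1}=2^\beta/|z_i|$, and consider the segment
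\[
\Gamma=\{(z_1,\dots,z_{i-1},s,0,\dots,0):|s|\le R\}\subset K_R.
\]
By the mean value theorem and Lemma~\ref{l:rem},
\[
2^{-\beta}AR^\beta\le R\sup_\Gamma|\partial_i\delta|\lesssim\sup_\Gamma|\delta|+R^\beta.
\]
If $A$ is large, some $p\in\Gamma$ thus has $|\delta(p)|\ge A_0R^\beta$. For $j>i$ and $y\in K_R$ we have $M_jz_j^2\le2M_j(y_j-z_j)^2+2M_iR^2$. So $q(p)\lesssim q(y)+M_iR^2$ on $K_R$, and (\ref{cake}) gives
\begin{equation}\label{I}
I:=\int_{K_R}\frac{R^{2\beta}\,dy}{q(y)+M_iR^2+R^\beta}\lesssim t.
\end{equation}

Fix a constant $\Lambda\ge1$ such that, on $K_R$, the inequality $q\ge\Lambda R^\beta$ implies $f\gtrsim q$ and $f\ge3R^\beta$. If $M_iR^2\le\Lambda R^\beta$, then $u=R^\beta\chi(\cdot/R)$ has $\cE_f(u)\lesssim I$ and satisfies (\ref{goal}). Otherwise put $\rho=(\Lambda R^\beta/M_i)^{1/2}<R$ and
\[
u(y)=R^{\beta-1}\big(\rho-\operatorname{sign}(z_i)(y_i-z_i)\big)\,\chi(y/R).
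\]
Then $[u]_\beta\lesssim1$, $|u|\le3R^\beta$ and $u(0)\ge R^{\beta-1}|z_i|=2^\beta$. Where $u<0$ we have $|y_i-z_i|>\rho$, hence $q\ge\Lambda R^\beta$ and $f\ge3R^\beta$. So $f+u\ge0$.

It remains to bound $\cE_f(u)$. Let $G=\{y\in K_R:q(y)<\Lambda R^\beta\}$. On $K_R\setminus G$, both $\rho^2$ and $(y_i-z_i)^2$ are at most $\min(4R^2,q/M_i)$. Therefore
\[
\frac{u^2}f\lesssim\frac{R^{2\beta}}{\max(q,M_iR^2)}\qquad\text{on }K_R\setminus G,
\]
and this region contributes $O(I)$.

On $G$ we use $u^2/(f+|u|)\le|u|$ and integrate along lines parallel to the $i$th axis. Take such a line that meets $G$. Its points in $G$ satisfy $|y_i-z_i|<\rho$, so the line contributes $O(R^{\beta-1}\rho^2)=O(R^{2\beta-1}/M_i)$. On its whole intersection with $K_R$ we have $q\le\Lambda R^\beta+4M_iR^2\le5M_iR^2$. So the same line contributes at least a constant times $R^{2\beta-1}/M_i$ to $I$. Hence $\cE_f(u)\lesssim I$, and (\ref{goal}) follows from (\ref{I}).

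\subsubsection{Proof of (\ref{goal}) when $d=1$}

Choose the scale so that $\max_{j\le k}|\delta^{(j)}(0)|=A$, where $A=13(2k)^k$ and $0^0=1$. Let $j$ attain the maximum. By Taylor's formula, on $\Gamma=[-\frac14,\frac14]$,
\[
|\delta^{(j)}|\ge A-A(e^{1/4}-1)-2\ge A/2.
\]
If $j=0$, then $\Gamma\subset U(0,1)$.

If $j\ge1$, let $Z$ consist of the endpoints of $\Gamma$ and the zeros of $\delta$ and $\delta'$ in $\Gamma$. By Rolle's theorem $|Z|\le2k+1$. Let $y\in\Gamma\setminus Z$, let $z$ be a nearest point of $Z$, and put $\rho=|y-z|$. Since $|\delta|$ is monotone on $[y-\rho,y+\rho]$, it is at most $|\delta(y)|$ on an interval of length $\rho$. The $j$th difference with step $\rho/j$ on that interval gives $(A/2)(\rho/j)^j\le2^j|\delta(y)|$. Thus $|\delta(y)|>6\rho^k$, that is, $y\in U(z,1)$.

In both cases (\ref{loc}) gives $\int_\Gamma\delta^2/(f+|\delta|)\lesssim t$. The derivatives of $\delta$ up to order $k$ are bounded on $\Gamma$ by a constant, so $u=\chi(4\,\cdot)\delta$ satisfies (\ref{goal}).

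\subsubsection{End of the proof}

We return to the original scale and correct the mass of $f+u$. The integral of $|T_zf|$ over the unit ball centred at $z$ is $O(1)$. So all derivatives of $f$ up to order $k$ are uniformly bounded. For a small constant $r_0$, the function $v=f\cdot(1-\chi((\cdot-x)/r_0))$ therefore satisfies
\[
0\le v\le f,\qquad v(x)=0,\qquad\int v\ge\tfrac12,\qquad[v]_\beta\lesssim1.
\]
By the Cauchy--Schwarz inequality, $(\int|u|)^2\le\cE_f(u)(1+\int|u|)$. Hence $m=\int u/\int v$ satisfies $|m|\lesssim\sqrt t\le1$. For a small constant $\eta>0$, the function $\tilde g=f+\eta(u-mv)$ then belongs to $\Sigma(1)$. By (\ref{EH}), $H^2(f,\tilde g)\lesssim\cE_f(u)+m^2\lesssim t$. Finally, by (\ref{conc}),
\[
|\delta(x)|\lesssim\eta|u(x)|=|\tilde g(x)-f(x)|\lesssim\omega(f,x,t).\qquad\Box
\]

\subsection{Proof of Theorem \ref{t:low}}

We build a family of densities indexed by signs. We show that every member has a small modulus at certain points, and then that the values at these points cannot be estimated with that precision.

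\subsubsection{The scales}

Put $D=d-1\ge1$ and
\[
a_0=\frac{4\beta}{5\beta+4D},\qquad
a_1=\frac{3(\beta-1)}{5(\beta-1)+3D},\qquad
a_2=\frac{\beta-2}{2\beta+D-3}.
\]
These exponents will govern the value, the slope and the curvature of a perturbation across the valley. A computation gives
\begin{equation}\label{convex}
a_0-2a_1+a_2=\frac{(\beta-4)\,\big(5\beta(\beta-1)+D(\beta+8)\big)}{(5\beta+4D)(5\beta-5+3D)(2\beta+D-3)}>0.
\end{equation}
For small $t>0$ define
\[
b_0=t^{a_1},\quad\theta_0=b_0^{1/3},\quad R_0=b_0^{1/(\beta-1)},\quad
r=t^{a_0-a_1},\quad h=t^{1/(2\beta+d-4)}.
\]
Note that $\theta_0^5R_0^D=t$. For $\varepsilon\ge0$ let $T=t^{-\varepsilon}$ and
\[
b=Tb_0,\quad\theta_1=b^{1/3},\quad R=b^{1/(\beta-1)},\quad
\theta=\frac{b^2R^D}t=T^{2+D/(\beta-1)}\theta_0,\quad\ell=\theta^{4/\beta}.
\]
Then $\theta_0\le\theta_1\le\theta$ and $R_0\le R$. Write $v\ll v'$ when $v/v'$ is a positive power of $t$. We fix $\varepsilon>0$ so small that
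\begin{equation}\label{scales}
\theta\ll\ell\ll R_0,\qquad r\ll R_0,\qquad R\ll h,\qquad
\theta^4\ll t^{a_0},\qquad(R/\ell)^D(\theta^5\ell^D)^2\ll t^2.
\end{equation}
By continuity of the exponents, it is enough to check (\ref{scales}) at $\varepsilon=0$. There, each of the four relations $\theta\ll\ell$, $\ell\ll R_0$, $r\ll R_0$ and $R_0\ll h$ reduces to $\beta>4$. The last two relations then follow from $(\theta^4)^{1/a_0}=\theta^5\ell^D=t(\ell/R_0)^D$.

\subsubsection{The densities}

Write $y=(y_1,y')\in\R\times\R^D$. Fix a smooth $\psi:\R^d\to[-1,1]$, supported in $K_1$, odd in $y_2$, and equal to $1$ on $[-\frac12,\frac12]\times Z_0$ for some cube $Z_0\subset\R^D$. A \emph{block} with parameter $t$ is a function
\[
F+\tau G+\sum_i\sigma_i\psi_i,\qquad\tau,\sigma_i\in\{-1,1\},
\]
where
\[
F(y)=(\theta^4+\theta_1^4)\,\chi\Big(\frac y{2R}\Big),\qquad
G(y)=b\,y_1\,\chi\Big(\frac yR\Big),\qquad
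\psi_i(y)=\theta^4\,\psi\Big(\frac{y_1}\ell,\frac{y'}\ell-2i\Big).
\]
The index $i$ runs over the points of $\mathbb Z^D$ whose cell $\ell(2i+[-1,1]^D)$ lies in $[-R,R]^D$. Thus $F$ raises the floor of the valley, $G$ tilts it, and the $\psi_i$ dig the holes. All these functions have seminorm $O(1)$, and $\int G=\int\psi_i=0$. Young's inequality gives
\begin{equation}\label{young}
|G(y)|\le\theta_1^3|y_1|\le\tfrac14y_1^4+\tfrac34\theta_1^4.
\end{equation}

At each level $j\ge j_0$ we use $j^2$ blocks with parameter $t=2^{-j}j^{-6}$, each with its own signs. We translate them to centres $z_{j,l}$, $1\le l\le j^2$, on the hyperplane $y_1=0$. For $j_0$ large, the centres can be chosen so that all the cubes $z_{j,l}+K_{j^{-4}}$ are disjoint and contained in $K_1$. Every positive power of $t$ is $o(j^{-4})$, so each block is supported in its own cube. Set
\[
f(y)=\kappa\Big(y_1^4\chi(y/2)+\text{the sum of all blocks}\Big)+f_*(y).
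\]
Here $\kappa>0$ is a small constant. The function $f_*\ge0$ is a smooth, compactly supported bump outside $K_2$ which brings the total mass to $1$, and which is spread out enough that $[f_*]_\beta\le1/4$. It does not depend on the signs.

By (\ref{young}), $f\ge0$. The series converges in $C^k$, and the seminorm of a sum of functions with non-overlapping supports is at most twice the supremum of their seminorms. So, for $\kappa$ small, $f\in\Sigma(1/2)$ for all choices of signs.

Let $x_{j,l}=z_{j,l}+(r,0,\dots,0)$, with the value of $r$ at level $j$. All the $\psi_i$ vanish at this point. Therefore
\begin{equation}\label{value}
f(x_{j,l})=m_j+\kappa\,\tau_{j,l}\,br=m_j+\kappa\,\tau_{j,l}\,Tt^{a_0},
\end{equation}
where $m_j$ does not depend on the signs. For $2^{j-1}<n\le2^j$ we put $\cX_n=\{x_{j,l}:1\le l\le j^2\}$.

\subsubsection{Upper bound for the modulus}

We show that, for large $j$, all $l$ and all choices of signs,
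\begin{equation}\label{small}
\omega(f,x_{j,l},t)\lesssim T^{1/6}t^{a_0},\qquad t=2^{-j}j^{-6}.
\end{equation}
Move the origin to $z_{j,l}$. On $K_{j^{-4}}$ we have $f\lesssim y_1^4+\theta^4$. Let $g\in\Sigma(1)$ satisfy $H^2(f,g)\le t$, and put $\delta=g-f$. Then $[\delta]_\beta\le2$ and $\cE_f(\delta)\le4t$. Below, $A\ge1$ is a large constant.

\paragraph{Curvature.}
On $K_h$ we have $f\lesssim h^4$. By (\ref{cheb}), the part of $K_h$ where $|\delta|>Ah^\beta$ has volume $O(th^{4-2\beta}/A)=O(h^d/A)$. For $A$ large, Lemma~\ref{l:rem} gives
\[
\sup_{K_h}|\partial_1^2\delta|\lesssim h^{\beta-2}=t^{a_2}.
\]

\paragraph{Value.}
Let $\lambda=t^{a_0}$. The box $[-\lambda^{1/4},\lambda^{1/4}]\times[-\lambda^{1/\beta},\lambda^{1/\beta}]^D$ has volume $2^dt/\lambda$ and diameter $O(\lambda^{1/\beta})$. On it $f\lesssim\lambda$, by (\ref{scales}). By (\ref{cheb}), the part where $|\delta|>A\lambda$ has volume $O(t/(A\lambda))$. So Lemma~\ref{l:rem} gives
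\[
|\delta(0)|\lesssim t^{a_0}.
\]

\paragraph{Slope.}
This step uses the holes. Since $\psi$ is odd in $y_2$, each cell contains, for either value of $\sigma_i$, a cube of fixed relative volume on which $\sigma_i\psi_i(y_1,y')=-\theta^4$ for all $|y_1|\le\ell/2$. Let $Z$ be the part of $[-R_0,R_0]^D$ covered by these cubes. Since $\ell\ll R_0\le R$, we have $\vol Z\gtrsim R_0^D$. Since $\theta_1\ll\ell$, we have $f\lesssim\theta_1^4$ on $[-\theta_1,\theta_1]\times Z$.

Let $\lambda=(\theta_0^5\theta_1^3)^{1/2}=T^{1/6}b_0\theta_1$, which is at most $\theta_1^4$. By (\ref{cheb}), the part of $[-\theta_1,\theta_1]\times Z$ where $|\delta|>A\lambda$ has volume
\[
O\Big(\frac{t\,\theta_1^4}{A\lambda^2}\Big)=O\Big(\frac{\theta_1R_0^D}A\Big).
\]
For $A$ large there is thus $Z'\subset Z$, with $\vol Z'\ge\frac12\vol Z$, such that for each $y'\in Z'$ we have $|\delta(\cdot,y')|\le A\lambda$ on half of $[-\theta_1,\theta_1]$. Lemma~\ref{l:rem} in dimension one gives, for $y'\in Z'$,
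\[
|\partial_1\delta(0,y')|\lesssim\lambda/\theta_1+\theta_1^{\beta-1}\lesssim T^{1/6}b_0,
\]
where we used $\theta_1^{\beta-1}\le R_0^{\beta-1}=b_0$. Now apply Lemma~\ref{l:rem} with $\alpha=\beta-1$ to the function $y'\mapsto\partial_1\delta(0,y')$ on $[-R_0,R_0]^D$. We obtain
\[
|\partial_1\delta(0)|\lesssim T^{1/6}b_0+R_0^{\beta-1}\lesssim T^{1/6}t^{a_1}.
\]

\medskip
Since $r\le h$, Taylor's formula and (\ref{convex}) now give
\[
|\delta(x_{j,l})|\lesssim t^{a_0}+rT^{1/6}t^{a_1}+r^2t^{a_2}\lesssim T^{1/6}t^{a_0}.
\]
This proves (\ref{small}).

\subsubsection{Lower bound for the error}

Draw all signs independently and uniformly, and then draw $X_1,X_2,\dots$ from the resulting density. Fix a level $j$, put $N=2^j$, and condition on the signs of all other levels. Let $\tau\in\{-1,1\}^{j^2}$ and $\sigma$ denote the signs at level $j$, and write $f=f_{\tau,\sigma}$.

Let $f_\tau$ be obtained by deleting the terms $\sigma_i\psi_i$ of level $j$. Let $f_\circ$ be obtained by also deleting the terms $\tau G$ of that level. Both are densities. By (\ref{young}), both are at least $\frac34\kappa(y_1^4+\theta^4)$ on the cubes $z_{j,l}+K_R$.

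Since $\int s^2(s^4+\theta^4)^{-1}ds\asymp\theta^{-1}$,
\[
\int\frac{(f_\tau-f_\circ)^2}{f_\circ}\lesssim j^2\,\frac{b^2R^D}\theta=j^2t=\frac1{Nj^4}.
\]
So the total variation distance between $f_\tau^{\otimes N}$ and $f_\circ^{\otimes N}$ is $O(j^{-2})$.

For the holes we use the second moment computation of Ingster (1993). Let $i$ run over all cells of level $j$; there are at most $j^2(R/\ell)^D$ of them. We have
\[
\mu_i:=\kappa^2\int\frac{\psi_i^2}{f_\tau}\lesssim\theta^8\ell^D\int\frac{ds}{s^4+\theta^4}\lesssim\theta^5\ell^D.
\]
Let $\bar f_\tau$ be the average of $f_{\tau,\sigma}^{\otimes N}$ over $\sigma$, and let $\sigma'$ be an independent copy of $\sigma$. The $\psi_i$ have mean zero and non-overlapping supports, so
\[
\int\frac{\bar f_\tau^{\,2}}{f_\tau^{\otimes N}}
=\mathbb E\Big(1+\sum_i\sigma_i\sigma_i'\mu_i\Big)^N
\le\prod_i\cosh(N\mu_i)
\le\exp\Big(\frac{N^2}2\sum_i\mu_i^2\Big).
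\]
By the last relation in (\ref{scales}), the exponent is $O(N^2j^2t^2)=O(j^{-10})$. Consequently, for every $\tau$, the law of $(X_1,\dots,X_N)$ given $\tau$ is within $O(j^{-2})$ in total variation of $f_\circ^{\otimes N}$, which does not depend on $\tau$.

For $N/2<n\le N$, let $\hat\tau_n$ be the vector of the signs of $\hat f_n(x_{j,l})-m_j$, $1\le l\le j^2$, with $\operatorname{sign}0=1$. If the sample were independent of $\tau$, each $\hat\tau_n$ would equal $\tau$ with probability $2^{-j^2}$. Hence, under the joint law of the signs and the sample,
\[
\Pp\big(\exists n\in(N/2,N]:\ \hat\tau_n=\tau\big)\le2^{j-j^2}+O(j^{-2}).
\]
This is summable in $j$. By the Borel--Cantelli lemma and Fubini's theorem, we can fix all the signs so that the resulting density $f$ has the following property. With $\Pp_f$-probability one, for all large $n$, the vector $\hat\tau_n$ has a wrong coordinate. By (\ref{value}), at the corresponding point $x\in\cX_n$,
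\[
|\hat f_n(x)-f(x)|\ge\kappa Tt^{a_0}.
\]
Take $c=\varepsilon/3$. By (\ref{conc}) and (\ref{small}),
\[
n^c\,\omega(f,x,n^{c-1})\lesssim n^{2c}j^6\,T^{1/6}t^{a_0}.
\]
Since $T\ge n^\varepsilon$, the right side is $o(Tt^{a_0})$. This proves Theorem~\ref{t:low}. $\Box$

\subsection{Proof of the corollaries and of (\ref{rate2})}\label{s:cor}

For Corollary~\ref{c:band}, apply Theorem~\ref{t:low} to the midpoint $\hat f_n(x)$ of $B_n(x)$, set to $0$ if the interval is empty or unbounded. If $f\in B_n$, then $|B_n(x)|\ge|\hat f_n(x)-f(x)|$. Moreover $t_n\le n^{c-1}$ for large $n$. Corollary~\ref{c:iff} follows from Theorem~\ref{t:up} and Corollary~\ref{c:band}.

For (\ref{rate2}), take $L=1$ and $x=0$, and let $h=\max\{(tf(0))^{1/(2\beta+d)},t^{1/(\beta+d)}\}$. By Lemma~\ref{l:quad}, $f\lesssim f(0)+h^\beta$ on $K_h$. Let $g\in\Sigma(1)$ satisfy $H^2(f,g)\le t$. By (\ref{cheb}), the part of $K_h$ where $|g-f|>Ah^\beta$ has volume $O(h^d/A)$. Lemma~\ref{l:rem} gives $|g(0)-f(0)|\lesssim h^\beta$. A dilation gives the dependence on $L$. $\Box$

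\section{Appendix}

\subsection{Proof of Lemma \ref{l:rem}}

Let $P$ be the Taylor polynomial of $u$ at a point of $K$. On $K$ we have $\|\nabla^j(u-P)\|\le2\rho^{\alpha-j}$ for $j<\alpha$. So $|P|\le\lambda+2\rho^\alpha$ on a set $E\subset K$ with $\vol E\ge\eta\vol K$. The Remez inequality of Brudnyi and Ganzburg (1973) states that $\sup_K|P|\le C\sup_E|P|$, where $C$ depends only on $\eta$, the degree and the dimension, and not on the convex body $K$. This gives the first claim. On a cube, $\rho^j\sup_K\|\nabla^jP\|\le C\sup_K|P|$ by scaling and equivalence of norms. This gives the second. $\Box$

\subsection{Proof of Lemma \ref{l:quad}}

Fix $z,v\in\R^d$. Since $k\le3$, we can write $T_zf(z+sv)=b_0+b_1s+b_2s^2+b_3s^3$, with $b_j=0$ for $j>k$. Put $m=f(z)+|v|^\beta$. From $f(z\pm sv)\ge0$ we get, for $s>0$,
\begin{equation}\label{odd}
|b_1s+b_3s^3|\le b_0+b_2s^2+s^\beta|v|^\beta.
\end{equation}
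The choice $s=1$ gives $b_2\ge-m$ and $f(z+v)\le2(b_2+m)$. Next, use (\ref{odd}) at $s=2$ and $s=\frac12$ in the identity
\[
b_1+b_3=\tfrac15(b_1+4b_3)+\tfrac45\big(b_1+\tfrac14b_3\big).
\]
This yields $|b_1+b_3|\le\frac45b_2+Cm$, and so $f(z+v)\ge\frac15b_2-(C+1)m$.

If $\beta\le2$, then $b_2=0$ and we put $Q=0$. Otherwise let $Q$ be the positive part of the quadratic form $\frac12\nabla^2f(z)$. The bound $b_2\ge-m$, applied to eigenvectors of length $|v|$, shows that $0\le Q(v)-b_2\le m$. In both cases, with $y=z+v$,
\begin{equation}\label{two}
f(y)+f(z)+|y-z|^\beta\asymp Q(y-z)+f(z)+|y-z|^\beta.
\end{equation}

Now let $z$ minimize $f(y)+|y|^\beta$ over $\R^d$, and let $a$ be the minimum. Add $|z|^\beta$ to both sides of (\ref{two}). Since $f(z)+|z|^\beta+|y-z|^\beta\asymp a+|y|^\beta$, we obtain
\[
f(y)+a+|y|^\beta\asymp Q(y-z)+a+|y|^\beta.
\]
The lemma follows because $0\le a\le f(y)+|y|^\beta$. $\Box$

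\subsection{Proof of Lemma \ref{l:dev}}

The functions in $\Phi_0$ are bounded by $1$. Their subgraphs are Boolean combinations of a bounded number of polynomial inequalities of bounded degree. So $\Phi_0$ is a Vapnik--Chervonenkis subgraph class, and its $L^2$ covering numbers are bounded by a polynomial in the inverse radius, uniformly over probability measures (van der Vaart and Wellner (1996), Section 2.6).

For such a countable class, the moment bound of Gin\'e and Guillou (2001, Proposition 2.1) and Talagrand's inequality (Bousquet (2002)) give the following. For $\sigma\in[1/n,1]$ and $s>0$, with $\Pp_g$-probability at least $1-e^{-s}$,
\[
\sup_{\varphi\in\Phi_0,\ \int\varphi^2g\le\sigma^2}
\Big|\frac1n\sum_{i=1}^n\varphi(X_i)-\int\varphi g\Big|
\le C\Big(\sigma\sqrt{\frac{s+\log n}n}+\frac{s+\log n}n\Big),
\]
where $C=C(\beta,d)$. Apply this with $s=\gamma w_n+\log n$ and $\sigma=2^{-i}$, $0\le i\le\log_2n$. There are at most $n$ such values, so all these bounds hold together with probability at least $1-e^{-\gamma w_n}$. For each $\varphi$, one of these values satisfies $(\int\varphi^2g)^{1/2}\le\sigma\le2(\int\varphi^2g)^{1/2}+2/n$. Since $s+\log n\le(\gamma+2)w_n$ and $1/n\lesssim t_n\le1$, the lemma follows. $\Box$

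\end{document}
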